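# A short proof of the limit theorem for profiling and backfitting in semiparametric repeated measures problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper gives a short, self-contained proof of the theorem of Lin and Carroll (2006) on criterion functions in which a nonparametric function is evaluated several times per cluster. The theorem states that the profile kernel estimator is asymptotically normal, that undersmoothed backfitting is equivalent to it and that both are semiparametric efficient in regular likelihood problems. The original argument uses $o_p(n^{-1/2})$ expansions of the fitted function and of its parameter derivative. We replace them by a single $o_p(n^{-1/4})$ bound in a local Sobolev norm that is scaled by the bandwidth. The whole of the original bandwidth range is covered. We keep the original sampling and uniqueness assumptions and make the regularity conditions explicit: a covariate on a compact interval, a Lipschitz kernel, smooth population functions and a smooth criterion whose derivatives have more than four moments. The results concern solutions in a fixed neighbourhood of the truth. The proof also gives their existence, and the leading bias of backfitting.

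*Keywords*: Backfitting; Clustered data; Contraction mapping; Kernel method; Profile method; Semiparametric efficient score; Sobolev norm

## 1. Introduction

This paper revisits the main theorem of Lin and Carroll (2006), henceforth LC, which consists of their results 2–4. It gives the limit distribution and the efficiency of two kernel-based estimators of a parameter $\mathcal B$, in problems where an unknown function $\theta(\cdot)$ enters each cluster at $m$ points $Z_1,\dots,Z_m$. Two of their examples show where the difficulty lies.

### 1.1. Example 1

In the partially linear model $Y_j=X_j^{\rm T}\beta+\theta(Z_j)+\text{error}$, the criterion is a Gaussian log-likelihood with a non-diagonal covariance matrix. The kernel equation at a point $z$ then involves the fitted function at distant points, so it cannot be studied one $z$ at a time.

### 1.2. Example 2

In a logistic model with linear predictor $X_j^{\rm T}\beta+\theta(Z_j)$ and a random intercept, the criterion is the logarithm of the integrated likelihood. The kernel equations are coupled in the same way, and they are also non-linear.

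Both examples have a criterion function $\mathcal L\{\tilde Y,\tilde X,\theta(Z_1),\dots,\theta(Z_m),\mathcal B\}$. LC treated such criteria in general, building on the smoother of Wang (2003) and on the work of Wang *et al.* (2005) and Hu *et al.* (2004) for marginal models. Their proof has four stages.

1. They expand the iterates of the smoother, and then its limit, with error $o_p(n^{-1/2})$. This introduces a bivariate function $\mathcal G$ defined by an integral equation.
2. They derive a second such expansion for $\partial\hat\theta/\partial\mathcal B$.
3. They use the expansions to control the remainder terms in the profile score.
4. For backfitting, they establish further integral identities for $\mathcal G$.

The published paper sketches these stages and refers to a technical report for the details. Our comparison is with the published version, and we know of no other proof for these estimators in this generality. Van Keilegom and Carroll (2007) compared profiling and backfitting for criteria that may be non-smooth. Carroll *et al.* (2009) and Cheng *et al.* (2014) analysed repeated measures with different smoothers. General theorems, such as that of Chen *et al.* (2003), take the rate of the nonparametric estimator as a hypothesis, and here that rate is much of the problem.

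The present proof needs none of the four stages. In Section 2 we introduce a norm with two properties. Products are continuous in it, so the non-linear kernel equation can be handled like a parametric estimating equation. It is also locally a Hilbert norm with bounded point evaluations, so averages that involve an estimated function are controlled by a variance calculation. One contraction argument then bounds $\hat\theta$ and $\partial\hat\theta/\partial\mathcal B$ together. Section 3 states the theorem. The profile result follows by Taylor expansion, and the backfitting result by integrating the kernel equation once against the least favourable direction. Complete proofs are in Appendix A.

Several ingredients are borrowed. The combination of orthogonality with an $n^{-1/4}$ rate goes back to Severini and Wong (1992), Andrews (1994) and Newey (1994). Sobolev norms weighted by a smoothing parameter are standard for splines: Cox and O'Sullivan (1990) used them with a fixed point argument, and Eggermont and LaRiccia (2009) used them to bound random sums. Yu *et al.* (2008) applied a Newton–Kantorovich argument to kernel equations. The orthogonality identity (4) below and the calculation of the efficient score are LC's. What we add is the cellwise norm and the resulting route to the theorem.

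## 2. The nonparametric component

There are $n$ clusters $(\tilde Y,\tilde X,\tilde Z)$, where $\tilde Z=(Z_1,\dots,Z_m)$ and $m$ is fixed. Let $P_n$ denote the average over clusters. Let $P$ denote expectation over a generic cluster, with any estimated function held fixed. Unmarked integrals are over $[0,1]$.

Write $g(\tilde Z)=(g(Z_1),\dots,g(Z_m))$ and $\eta_0=\theta_0(\tilde Z)$, and abbreviate the criterion to $\mathcal L(\eta,\mathcal B)$. Subscripts $j$, $k$ and $\mathcal B$ on $\mathcal L$ denote derivatives in $\eta_j$, $\eta_k$ and $\mathcal B$. They are evaluated at $(\eta_0,\mathcal B_0)$ when no argument is shown. Put $\varepsilon_j=\mathcal L_j$.

Let $K_h(s)=K(s/h)/h$, $G_j(z)=(1,(Z_j-z)/h)^{\rm T}$ and $\kappa_j(z)=K_h(Z_j-z)G_j(z)$. For a pair of functions $a=(a_0,a_1)^{\rm T}$, let $a^{(j)}(z)$ be the vector $a_0(\tilde Z)$ with its $j$th entry replaced by $G_j^{\rm T}(z)a(z)$. The kernel estimating equation, which is equation (11) of LC, is

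$$\Psi(a,\mathcal B)(z):=P_n\sum_j\kappa_j(z)\,\mathcal L_j\{a^{(j)}(z),\mathcal B\}=0,\qquad 0\le z\le1. \tag{1}$$

The first component of its solution $\hat a(\cdot,\mathcal B)$ is $\hat\theta(\cdot,\mathcal B)$, and $\hat\theta_{\mathcal B}=\partial\hat\theta/\partial\mathcal B$.

With $f_j$ and $f_{jk}$ the densities of $Z_j$ and $(Z_j,Z_k)$, define

$$\Omega(z)=\sum_jf_j(z)E(\mathcal L_{jj}\mid Z_j=z),\qquad \zeta(z)=\sum_jf_j(z)E(\mathcal L_{j\mathcal B}\mid Z_j=z),$$

$$q(z,y)=\sum_{j\ne k}f_{jk}(z,y)E(\mathcal L_{jk}\mid Z_j=z,Z_k=y),$$

$$Qg(z)=\int q(z,y)g(y)\,dy,\qquad \mathcal Tg=\Omega g+Qg .$$

*Condition 1.* The clusters are independent and identically distributed, $Z_j\in[0,1]$ and the densities above exist. Also $E(\mathcal L_{\mathcal B})=0$ and $E(\varepsilon_j\mid Z_j)=0$.

*Condition 2.* $K$ is a symmetric Lipschitz density with bounded support.

*Condition 3.* On a ball of fixed radius about $(\eta_0,\mathcal B_0)$, the derivatives of $\mathcal L$ of orders 1–4 are continuous and bounded by a random variable $M\ge1$. For some $p>4$, $E(M^p)<\infty$, and $f_j(z)E(M^2\mid Z_j=z)$ is bounded.

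*Condition 4.* $\Omega$ is Lipschitz and has no zero, and $\zeta$ is continuous. The function $q$ is bounded, and is Lipschitz in $z$ uniformly in $y$. The only continuous solution of $\mathcal Tg=0$ is $g=0$.

The operator $Q$ is compact on $C[0,1]$ by the Arzelà–Ascoli theorem. Hence $\mathcal T$ has a bounded inverse there, by the Fredholm alternative. Define

$$\gamma=-\mathcal T^{-1}\zeta,\qquad S=\mathcal L_{\mathcal B}+\sum_j\varepsilon_j\gamma(Z_j),\qquad \mathcal V={\rm cov}(S),\qquad \mathcal F=E(\mathcal L_{\mathcal{BB}})+\int\zeta\gamma^{\rm T}. \tag{2}$$

The equation $\mathcal T\gamma=-\zeta$ is equation (15) of LC. Thus $\gamma$ is their $\theta_{\mathcal B}(\cdot,\mathcal B_0)$, and $\mathcal V$ and $\mathcal F$ are their matrices.

*Condition 5.* The functions $\theta_0$ and $\gamma$ are twice continuously differentiable, and $\mathcal F$ is non-singular.

*Condition 6.* $nh^8\to0$ and $nh^{2+4/p}\to\infty$.

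*Remark 1.* Since $p>4$, condition 6 includes LC's range $h\propto n^{-c}$, $\frac15\le c\le\frac13$, with both end points. The mean-zero requirements in condition 1 are weaker than theirs. Their equation (7) reads $\mathcal Tb=\Omega\theta_0''$, and they assume that its solution is unique; this is the last part of condition 4. Their formulae also presuppose $\Omega^{-1}$ and $\mathcal F^{-1}$. The remaining requirements spell out regularity conditions that their paper does not list. A smooth kernel with bounded support is also used in the later account of the method by Maity *et al.* (2008). Appendix A.8 treats kernels with exponential tails.

For bounded $g$ and $g_1$, conditioning gives $P\sum_{j,k}\mathcal L_{jk}g_1(Z_j)g(Z_k)=\int g_1\mathcal Tg$, and the left-hand side is symmetric in $g$ and $g_1$. Therefore

$$P\sum_j\mathcal L_{j\mathcal B}\,g(Z_j)=\int\zeta g,\qquad P\sum_{j,k}\mathcal L_{jk}\gamma(Z_j)g(Z_k)=\int\gamma\,\mathcal Tg=-\int\zeta g. \tag{3}$$

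In particular $\int\zeta\gamma^{\rm T}$ and $\mathcal F$ are symmetric. Put $\varepsilon_j^{\#}=\mathcal L_{j\mathcal B}+\sum_k\mathcal L_{jk}\gamma(Z_k)$. Adding the two parts of equation (3) gives

$$P\sum_j\varepsilon_j^{\#}g(Z_j)=0. \tag{4}$$

We now define the norm. Divide $[0,1]$ into $\lceil1/h\rceil$ closed cells $J$ of equal length, and let $z_J$ be the left end of $J$. For an absolutely continuous function $g$ with square integrable derivative, scalar or matrix valued, put

$$\|g\|_J^2=|g(z_J)|^2+h\int_J|g'|^2,\qquad \|g\|=\max_J\|g\|_J. \tag{5}$$

These functions form a Banach space under $\|\cdot\|$. Write $\bar g=(g,hg')^{\rm T}$ for the local linear coefficients of a smooth function $g$. Thus $\bar\gamma$ has two rows, and one column for each component of $\mathcal B$.

### 2.1. Result 1: existence and rate for the nonparametric component

*Assume conditions 1–6. There are positive constants $r$, $r_1$ and $C$, and a non-random sequence $\rho=o(n^{-1/4})$, such that the following holds with probability tending to 1. For every $\mathcal B$ with $|\mathcal B-\mathcal B_0|\le r$, equation (1) has exactly one solution with $\|\hat a-\bar\theta_0\|\le r_1$. This solution is continuously differentiable in $\mathcal B$, and*

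$$\|\hat a(\cdot,\mathcal B)-\bar\theta_0\|+\|\partial\hat a(\cdot,\mathcal B)/\partial\mathcal B^{\rm T}-\bar\gamma\|\le C(\rho+|\mathcal B-\mathcal B_0|). \tag{6}$$

The proof is in Appendices A.1–A.4.

*Remark 2.* LC assume that their algorithm converges to a unique solution. Under that assumption their estimator is the solution in result 1, which is the one that we use from now on.

## 3. The parametric component: estimators and results

### 3.1. The profile kernel and backfitting equations

Define

$$U_b(\mathcal B)=P_n\mathcal L_{\mathcal B}\{\hat\theta(\tilde Z,\mathcal B),\mathcal B\},$$

$$U_p(\mathcal B)=U_b(\mathcal B)+P_n\sum_j\mathcal L_j\{\hat\theta(\tilde Z,\mathcal B),\mathcal B\}\,\hat\theta_{\mathcal B}(Z_j,\mathcal B).$$

The function $U_p$ is the gradient of the profile criterion $P_n\mathcal L\{\hat\theta(\tilde Z,\mathcal B),\mathcal B\}$. A fully iterated backfitting estimate solves $U_b=0$.

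Let $\hat{\mathcal B}_p$ and $\hat{\mathcal B}_b$ be any roots of $U_p$ and $U_b$ in the ball $|\mathcal B-\mathcal B_0|\le r$, where $r$ is sufficiently small but does not depend on $n$. This covers every consistent sequence of profile maximizers or backfitting solutions.

### 3.2. The efficient score

We call $\mathcal L$ a *regular log-likelihood* if it is the log-density of $\tilde Y$ given $(\tilde X,\tilde Z)$ and the following usual requirements hold.

- The law of $(\tilde X,\tilde Z)$ does not involve $(\theta,\mathcal B)$.
- For twice continuously differentiable $g$, the submodels $(\theta_0+sg,\mathcal B)$ are differentiable in quadratic mean at the truth, with scores $\sum_j\varepsilon_jg(Z_j)$ and $\mathcal L_{\mathcal B}$.
- Given $(\tilde X,\tilde Z)$, the gradient of $\mathcal L$ at $(\eta_0,\mathcal B_0)$ has mean 0, and its covariance is minus the expected Hessian.

#### 3.2.1. Result 2: information bound

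*If conditions 1 and 3–5 hold and $\mathcal L$ is a regular log-likelihood, then $S$ is the efficient score and $\mathcal F=-\mathcal V$. The semiparametric bound for the asymptotic covariance is $\mathcal V^{-1}$.*

The proof is in Appendix A.5.

### 3.3. Limit distributions

#### 3.3.1. Result 3: the profile kernel estimator

*Under conditions 1–6, a root $\hat{\mathcal B}_p$ exists with probability tending to 1, and every choice of it satisfies*

$$n^{1/2}(\hat{\mathcal B}_p-\mathcal B_0)=-\mathcal F^{-1}n^{1/2}P_nS+o_p(1)\ \Rightarrow\ {\rm normal}(0,\mathcal F^{-1}\mathcal V\mathcal F^{-1}). \tag{7}$$

*If $\mathcal L$ is a regular log-likelihood, the limiting covariance is $\mathcal V^{-1}$ and $\hat{\mathcal B}_p$ is semiparametric efficient.*

The proof is in Appendix A.6.

#### 3.3.2. Result 4: the backfitting estimator

*Let $\phi=\int_{\mathbb R}s^2K(s)\,ds$ and $\mu=\frac12\phi\int\gamma\,\Omega\,\theta_0''$. Under conditions 1–6, a root $\hat{\mathcal B}_b$ exists with probability tending to 1, and every choice of it satisfies*

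$$\hat{\mathcal B}_b-\hat{\mathcal B}_p=h^2\mathcal F^{-1}\mu+o_p(n^{-1/2}+h^2). \tag{8}$$

*In particular, if $nh^4\to0$, all the conclusions of result 3 hold for $\hat{\mathcal B}_b$.*

The proof is in Appendix A.7.

*Remark 3.* By equation (8), undersmoothing is necessary for the equivalence whenever $\mu\ne0$. This bias is familiar in partially linear models for independent data; see Speckman (1988) and Opsomer and Ruppert (1999).

## 4. Discussion

The argument is short because the two scores depend on the error $\hat\theta-\theta_0$, to the required accuracy, only through the single vector $\int\zeta(\hat\theta-\theta_0)$. In the profile score this vector occurs twice, with opposite signs. In the backfitting score it occurs once, and the symmetry of $\mathcal T$ lets us read its value off the kernel equation. The pointwise expansion in LC's result 1 is therefore not needed, and we have not reproved it. Apart from the central limit theorem, the probability theory behind equations (7) and (8) consists of one moment inequality and two variance calculations.

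Like LC, we do not prove that the numerical iterations converge, or that a maximizer over a large parameter set is consistent. Discontinuous kernels are not covered. Finally, a criterion that is unchanged by adding a constant to $\theta$, as in matched case–control studies, has $\mathcal T1=0$. It satisfies neither condition 4 nor LC's uniqueness assumption, and calls for a normalization of $\theta$.

## Appendix A: Technical arguments

Rescaling $K$ and $h$ leaves $\hat\theta$ and $h^2\phi$ unchanged, so we let $K$ vanish outside $[-1,1]$. Throughout, $n$ is large, and $C$ denotes non-random constants that do not depend on $n$, $J$ or $\mathcal B$. By condition 6 we can fix a sequence $\rho$ with

$$h^2+h^{-1/p}(nh)^{-1/2}=o(\rho),\qquad \rho=o(n^{-1/4}).$$

Since $nh^2\to\infty$, we also have $\rho h^{-1/2}\to0$. Write $t=\mathcal B-\mathcal B_0$, $\delta=\rho+|t|$ and $e=(1,0)^{\rm T}$.

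Cells have length between $h/2$ and $h$. The Cauchy–Schwarz inequality and the product rule therefore give

$$\sup_J|g|\le2^{1/2}\|g\|_J,\qquad \|fg\|_J\le4\|f\|_J\|g\|_J,\qquad \|g\|_J\le\sup_J|g|+h\operatorname*{ess\,sup}_J|g'|. \tag{9}$$

### A.1. The probabilistic lemma

Let $w_J=h^{-1}\sum_j1\{{\rm dist}(Z_j,J)\le h\}$, and let the function $\chi$ be any entry of $\kappa_jG_j^{\rm T}$. This includes the entries of $\kappa_j$. Each $Z_j$ is within $h$ of a bounded number of cells, so conditions 2 and 3 give

$$\|\chi\|_J\le Cw_J,\qquad P(Mw_J)\le C,\qquad P(M^2w_J^2)\le C/h,\qquad \sum_Jw_J^p\le Ch^{-p}. \tag{10}$$

**Lemma 1.** *Let $\xi$ be a scalar function of a cluster, possibly depending on $n$, with $|\xi|\le CM$. With probability tending to 1, simultaneously for all $g$ and $k$,*

(a) $\max_JP_n(Mw_J)\le C$,

(b) $\|(P_n-P)\xi\chi\|\le\rho$,

(c) $|(P_n-P)\xi g(Z_k)|\le\rho\|g\|$,

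(d) $\|(P_n-P)\xi g(Z_k)\chi\|\le\rho h^{-1/2}\|g\|$.

*Proof.* We use Rosenthal's inequality (Pinelis (1994), theorem 5.3). For independent mean-zero elements $V_i$ of a separable Hilbert space and $p\ge2$, it states that

$$E\Big|\sum_iV_i\Big|^p\le C_p\Big\{\Big(\sum_iE|V_i|^2\Big)^{p/2}+\sum_iE|V_i|^p\Big\},$$

where $C_p$ depends only on $p$. Suppose that each $V_J$ is a function of a cluster with values in such a space, and that $|V_J|\le CMw_J$. Bounding a maximum by a sum and using expression (10), we obtain

$$E\max_J|(P_n-P)V_J|^p\le C\{h^{-1}(nh)^{-p/2}+n^{1-p}h^{-p}\}\le Ch^{-1}(nh)^{-p/2}=o(\rho^p). \tag{11}$$

Taking $V_J=Mw_J$ proves (a). Taking $V_J=\xi\chi|_J$, with the Hilbert norm $\|\cdot\|_J$, proves (b).

Next give the functions $g$ the Hilbert norm $|g|_H=(\sum_J\|g\|_J^2)^{1/2}$, which is at most $(2/h)^{1/2}\|g\|$. By inequality (9), the linear functional $V:g\mapsto\xi g(Z_k)$ has norm at most $CM$ in the dual Hilbert space. Hence $E|(P_n-P)V|^2\le C/n$. The left-hand side of (c) is thus at most $O_p\{(nh)^{-1/2}\}\|g\|$, uniformly in $g$, which proves (c).

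Finally, let $V_J$ be the rank-one operator $g\mapsto\xi g(Z_k)\chi|_J$, from the norm $|\cdot|_H$ to the norm $\|\cdot\|_J$. Its Hilbert–Schmidt norm is at most $CMw_J$. By inequality (11), the left-hand side of (d) is at most $o_p(\rho)|g|_H$, uniformly in $g$. This proves (d). ∎

Put $\gamma_h(y)=\int K_h(y-z)\gamma(z)\,dz$. We need lemma 1 for finitely many $\xi$ only. These are $M$, the entries of $\varepsilon_j$ and $\varepsilon_j^{\#}$, and the second derivatives of $\mathcal L$, alone or multiplied by an entry of $\gamma(Z_j)$ or $\gamma_h(Z_j)$. From now on we work on the event where the lemma holds for all of them, and the constants in $O(\cdot)$ are non-random. Part (c) with $g=1$ gives $P_nM\le C$.

### A.2. Smoothness of the kernel equation

For $b=(b_0,b_1)^{\rm T}$, define

$$A_nb=\hat\Omega b+\hat Qb_0,\qquad \hat\Omega=P_n\sum_j\mathcal L_{jj}\kappa_jG_j^{\rm T},\qquad \hat Qg=P_n\sum_{j\ne k}\mathcal L_{jk}\,g(Z_k)\kappa_j .$$

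Operators carry the norm that is induced by expression (5), and $D$ denotes a Fréchet derivative.

**Lemma 2.** *Let $d=\|a-\bar\theta_0\|+|t|$. For some constant $r_0>0$, $\Psi$ is continuously differentiable on $\{d<r_0\}$, and there*

$$\|\Psi\|+\|D_a\Psi-A_n\|+\|(D_a\Psi)\bar\gamma+D_{\mathcal B}\Psi\|\le C(d+\rho). \tag{12}$$

*Proof.* Fix a cluster, an index $j$ and a cell $J$, and let $F(x)=\mathcal L_j\{(\eta_0,\mathcal B_0)+x\}$. If $\Phi$ is a first or second derivative of $F$, the chain rule and condition 3 give $\|\Phi(x)\|_J\le CM(1+\|x\|_J)$ for small vector functions $x$ on $J$. We use this bound and inequality (9) in Taylor's formula with integral remainder. When $\|x\|_J$ and $\|y\|_J$ are below a fixed small constant, the result is

$$\begin{aligned}\|F(y)-F(x)\|_J+\|\nabla F(y)-\nabla F(x)\|_J&\le CM\|y-x\|_J,\\ \|F(y)-F(x)-\nabla F(x)^{\rm T}(y-x)\|_J&\le CM\|y-x\|_J^2.\end{aligned} \tag{13}$$

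We may suppose that ${\rm dist}(Z_j,J)\le h$, since otherwise $\kappa_j$ vanishes on $J$. Then $\|G_j\|_J\le C$, and

$$\|b^{(j)}\|_J\le C\|b\|,\qquad \|\bar g^{(j)}-g(\tilde Z)\|_J\le Ch^2, \tag{14}$$

where $g$ is $\theta_0$ or a component of $\gamma$. The second bound holds because the only non-zero entry is $g(z)+g'(z)(Z_j-z)-g(Z_j)$, which is $O(h^2)$ and has derivative $O(h)$.

Thus $x=(a^{(j)}-\eta_0,t)$ is an affine function of $(a,\mathcal B)$ with bounded linear part, and $\|x\|_J\le C(d+h^2)$. Multiply the functions in inequality (13) by $\kappa_j$, sum over $j$, average over clusters and apply lemma 1(a). It follows that $\Psi$ can be differentiated term by term, with a Lipschitz derivative. It also follows that replacing $x$ by 0, in $\Psi$ or in its derivative, causes an error of at most $C(d+h^2)$.

After this replacement $D_a\Psi$ becomes $A_n$. By inequality (14), $\Psi$ and $(D_a\Psi)\bar\gamma+D_{\mathcal B}\Psi$ become respectively

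$$P_n\sum_j\kappa_j\varepsilon_j\qquad\text{and}\qquad P_n\sum_j\kappa_j\varepsilon_j^{\#{\rm T}}+O(h^2).$$

Both averages have mean 0 at every $z$, by condition 1 and identity (4). By lemma 1(b), both are $O(\rho)$. ∎

### A.3. Inverting the linearized equation

Define

$$\Gamma(z)=\int_{-z/h}^{(1-z)/h}K(s)\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}ds,\qquad Ab=\Gamma\,(\Omega b+e\,Qb_0).$$

**Lemma 3.** *We have $\|\hat\Omega-\Omega\Gamma\|\le C(h+\rho)$ and $\|A_n-A\|\le C(h+\rho h^{-1/2})\to0$. Moreover, $A$ is invertible and $\|A^{-1}\|\le C$.*

*Proof.* Let $f$ have Lipschitz constant $\ell$, and let $l\in\{0,1,2\}$. The function

$$z\mapsto\int K_h(y-z)\{(y-z)/h\}^l\{f(y)-f(z)\}\,dy$$

is $O(\ell h)$, and its derivative is $O(\ell)$. Its norm is therefore $O(\ell h)$. Apply this to $f=\Omega$, and to $f=Qg$, for which $\ell\le C\sup|g|$. We find that the mean of $\hat\Omega$ is $\Omega\Gamma+O(h)$, and the mean of $\hat Qg$ is $\Gamma e\,Qg+O(h\|g\|)$. Parts (b) and (d) of lemma 1 now give the first two claims.

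The range of integration in $\Gamma(z)$ contains $[0,1]$ or $[-1,0]$, so $\Gamma(z)$ is uniformly positive definite. Also $|\Gamma'|\le C/h$, and hence $\|\Gamma^{-1}\|\le C$. Given $f$, put $\psi=(\psi_0,\psi_1)^{\rm T}=\Gamma^{-1}f$. The equation $Ab=f$ says that

$$\mathcal Tb_0=\psi_0,\qquad \Omega b_1=\psi_1 .$$

This system has a unique continuous solution, and $\sup|b_0|\le C\|f\|$. Then $Qb_0$ is bounded and Lipschitz, with constants $C\|f\|$. The formula $b=(\psi-e\,Qb_0)/\Omega$ now gives $\|b\|\le C\|f\|$. ∎

### A.4. Proof of result 1

By lemmas 2 and 3, there is a constant $r_1<r_0/2$ such that

$$\|I-A^{-1}D_a\Psi(a,\mathcal B)\|\le\tfrac12\qquad\text{whenever }\|a-\bar\theta_0\|\le r_1\text{ and }|t|\le r_1. \tag{15}$$

The map $a\mapsto a-A^{-1}\Psi(a,\mathcal B)$ thus has Lipschitz constant $\frac12$ on the ball $\|a-\bar\theta_0\|\le r_1$. By inequality (12) it moves the centre by at most $C\delta$. This is less than $r_1/2$ for $|t|\le r$, if $r\le r_1$ is sufficiently small. The contraction mapping theorem gives a unique zero $\hat a$ of $\Psi$ in the ball, with $\|\hat a-\bar\theta_0\|\le2C\delta<r_1$.

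By inequality (15), $D_a\Psi$ has an inverse of norm at most $2\|A^{-1}\|$. The implicit function theorem shows that $\hat a$ is continuously differentiable in $\mathcal B$, with

$$\partial\hat a/\partial\mathcal B^{\rm T}-\bar\gamma=-(D_a\Psi)^{-1}\{(D_a\Psi)\bar\gamma+D_{\mathcal B}\Psi\}.$$

The right-hand side is evaluated at $(\hat a,\mathcal B)$, and it is $O(\delta)$ by inequality (12). ∎

### A.5. Proof of result 2

The nuisance tangent space is the closed span of the scores $\sum_j\varepsilon_jg(Z_j)$ and the scores for the law of $(\tilde X,\tilde Z)$. The vector $S$ is orthogonal to the latter because its conditional mean is 0. It is orthogonal to the former because the information identity and identity (4) give

$$P\Big\{S\sum_j\varepsilon_jg(Z_j)\Big\}=-P\sum_j\varepsilon_j^{\#}g(Z_j)=0 .$$

The components of $S-\mathcal L_{\mathcal B}$ belong to the nuisance tangent space. Hence $S$ is the residual of $\mathcal L_{\mathcal B}$ after projection on that space, which is the efficient score. Moreover

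$$\mathcal V=P(SS^{\rm T})=P(\mathcal L_{\mathcal B}S^{\rm T})=-\mathcal F .$$

When the efficient score $S$ has non-singular covariance $\mathcal V$, the bound is $\mathcal V^{-1}$, and an estimator with influence function $\mathcal V^{-1}S$ is regular and efficient (van der Vaart (1998), lemmas 25.23 and 25.25). ∎

### A.6. Proof of result 3

Let $v=\hat\theta(\cdot,\mathcal B)-\theta_0$ and $v_1=\hat\theta_{\mathcal B}(\cdot,\mathcal B)-\gamma$. Both have norm $O(\delta)$ by result 1. We expand each score about $(\eta_0,\mathcal B_0)$. In each term that is linear in $t$, $v$ or $v_1$, lemma 1(c) allows $P_n$ to be replaced by $P$ at a cost of $O(\rho\delta)$. Using equation (3) and $P\{\varepsilon_jv_1(Z_j)\}=0$, we obtain, uniformly in $|t|\le r$,

$$\begin{aligned}U_b&=P_n\Big\{\mathcal L_{\mathcal B}+\mathcal L_{\mathcal{BB}}t+\sum_j\mathcal L_{j\mathcal B}v(Z_j)\Big\}+O(\delta^2)\\ &=P_n\mathcal L_{\mathcal B}+E(\mathcal L_{\mathcal{BB}})t+\int\zeta v+O(\delta^2),\end{aligned} \tag{16}$$

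$$\begin{aligned}U_p-U_b&=P_n\sum_j\Big[\gamma(Z_j)\Big\{\varepsilon_j+\mathcal L_{j\mathcal B}^{\rm T}t+\sum_k\mathcal L_{jk}v(Z_k)\Big\}+\varepsilon_jv_1(Z_j)\Big]+O(\delta^2)\\ &=P_n\sum_j\varepsilon_j\gamma(Z_j)+\Big(\int\gamma\zeta^{\rm T}\Big)t-\int\zeta v+O(\delta^2).\end{aligned}$$

On adding these equations, $\int\zeta v$ cancels. Thus $U=U_p$ and $W_n=P_nS$ satisfy

$$|U(\mathcal B_0+t)-W_n-\mathcal Ft|\le C(\rho^2+|t|^2),\qquad W_n=o_p(n^{-1/4}). \tag{17}$$

Consider any continuous $U$ with property (17), where $W_n$ does not depend on $t$. After decreasing $r$ if necessary, we have

$$|t-\mathcal F^{-1}U(\mathcal B_0+t)|\le|t|/2+C(|W_n|+\rho^2),\qquad |t|\le r .$$

With probability tending to 1, the map $t\mapsto t-\mathcal F^{-1}U(\mathcal B_0+t)$ therefore takes the ball into itself, and Brouwer's theorem gives a root of $U$. The same inequality shows that every root has $|t|\le2C(|W_n|+\rho^2)=o_p(n^{-1/4})$. Substituting this into expression (17) gives

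$$t=-\mathcal F^{-1}W_n+o_p(n^{-1/2}). \tag{18}$$

Equation (7) follows from the central limit theorem, and efficiency follows from Appendix A.5. ∎

### A.7. Proof of result 4

Let $u=(u_0,u_1)^{\rm T}=\hat a(\cdot,\mathcal B_0)-\bar\theta_0$, so that $\|u\|=O(\rho)$. Integrating the derivative bound in inequality (6) from $\mathcal B_0$ to $\mathcal B$ gives $v=u_0+\gamma^{\rm T}t+O(\delta^2)$. By equation (16), $U_b$ has property (17) with

$$W_n=P_n\mathcal L_{\mathcal B}+\int\zeta u_0 .$$

It remains to evaluate $\int\zeta u_0$.

For $|Z_j-z|\le h$, the $j$th entry of $\bar\theta_0^{(j)}(z)-\eta_0$ is $-\frac12\theta_0''(z)(Z_j-z)^2+o(h^2)$. Taylor expansion of the first row of equation (1) at $\mathcal B_0$, together with lemma 1(a), therefore gives

$$0=P_n\sum_jK_h(Z_j-z)\varepsilon_j+e^{\rm T}\hat\Omega(z)u(z)+e^{\rm T}\hat Qu_0(z)-\tfrac12h^2\theta_0''(z)\hat\Omega_{22}(z)+O(\rho^2)+o(h^2) \tag{19}$$

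uniformly in $z$. We multiply by $\gamma(z)$ and integrate.

On $[h,1-h]$ we have $\Gamma={\rm diag}(1,\phi)$ and $\gamma_h=\gamma+O(h)$, and both functions are bounded elsewhere. Hence, by lemma 3,

$$\int|\gamma_h-\gamma|+\int|\gamma_h-\gamma|^2=O(h),\qquad \int|\hat\Omega-\Omega\,{\rm diag}(1,\phi)|=O(h+\rho). \tag{20}$$

The four main terms of equation (19) then integrate to

$$\begin{aligned}P_n\sum_j\varepsilon_j\gamma_h(Z_j)&=P_n\sum_j\varepsilon_j\gamma(Z_j)+O_p\{(h/n)^{1/2}\},\\ \int\gamma\,e^{\rm T}\hat\Omega u&=\int\gamma\,\Omega u_0+O(\rho^2+h\rho),\\ P_n\sum_{j\ne k}\mathcal L_{jk}\gamma_h(Z_j)u_0(Z_k)&=\int\gamma\,Qu_0+O(\rho^2+h\rho),\\ -\tfrac12h^2\int\gamma\,\theta_0''\,\hat\Omega_{22}&=-h^2\mu+o(h^2).\end{aligned}$$

All four lines use expression (20). In the first, the difference is an average with mean 0 and variance $O(h/n)$. In the third, lemma 1(c) first replaces the average by $\int\gamma_hQu_0$.

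Every error is $o_p(n^{-1/2}+h^2)$, because $\rho=o(n^{-1/4})$ and $2hn^{-1/4}\le h^2+n^{-1/2}$. By equation (3), the leading terms of the second and third lines add to $\int\gamma\,\mathcal Tu_0=-\int\zeta u_0$. Consequently

$$\int\zeta u_0=P_n\sum_j\varepsilon_j\gamma(Z_j)-h^2\mu+o_p(n^{-1/2}+h^2).$$

Thus $W_n=P_nS-h^2\mu+o_p(n^{-1/2}+h^2)$. The argument leading to equation (18) gives the existence of a root and equation (8). ∎

### A.8. Kernels with unbounded support

The results also hold for a symmetric Lipschitz density with $|K(s)|+|K'(s)|\le C\exp(-\lambda|s|)$ for some $\lambda>0$, such as the Gaussian kernel. Condition 3 must then be strengthened: the derivatives are to be continuous and bounded by $M\exp(C|\eta-\eta_0|)$ for all $\eta$ and for $\mathcal B$ near $\mathcal B_0$.

Put $s_j={\rm dist}(Z_j,J)/h$ and redefine $w_J=h^{-1}\sum_j\exp(-\lambda s_j/2)$. Expression (10) still holds, and hence so does lemma 1.

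In lemma 2 all cells now contribute, and $\sup_J|x|\le C(r_0+h)(1+s_j)$. The single-cluster bounds in expressions (13), (14) and (19) are multiplied by at most a polynomial in $s_j$ times $\exp\{C(r_0+h)(1+s_j)\}$. For small $r_0$, the product of this factor with $\|\kappa_j\|_J$ is still at most $Cw_J$, so the averaged bounds are unchanged.

Lemma 3 and expression (20) use only the boundedness and finite moments of $K$ and $|K'|$, and the positive definiteness of $\Gamma$. The latter holds because the range of integration in $\Gamma$ contains $[0,1/(2h)]$ or its reflection. Bounded support is used nowhere else.
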